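# Finding Minimal Unions of k Regular Pattern Languages without Compactness

Claude

*Autonomous unpublished manuscript*

## Abstract

A regular pattern is a string of constant symbols and distinct variables. It generates the strings obtained by replacing its variables with nonempty strings. Arimura, Shinohara and Otsuki showed that unions of $k$ regular pattern languages with at most $m$ variables each are polynomial time inferable from positive data over more than $2km$ letters. Sato, Mukouchi and Zheng removed the bound on variables and lowered the alphabet size to $2k-1$. Both results rest on compactness with respect to containment, which fails below $2k-1$ letters. We give a local search that finds a semantically minimal union without compactness. It shows that $2k-2$ letters suffice for every $k\ge4$, with any number of variables. We also show that this bound is optimal up to an additive constant: over $\sigma$ letters with $14\le\sigma\le 2k-8$, the class is not polynomial time inferable unless P = NP.

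## 1 Introduction

In inductive inference from positive data, a machine reads the members of an unknown language and must converge to a description of it [Gol67]. No positive example refutes a hypothesis that is too large. The usual remedy is to conjecture a minimal language containing the examples, called a *minl*. Efficient inference then depends on finding a minl quickly.

Pattern languages were introduced by Angluin [Ang80], and Shinohara [Shi82] gave a polynomial time minl algorithm for regular patterns. Wright [Wri89] proved that bounded unions of pattern languages are inferable. Arimura, Shinohara and Otsuki [ASO94] showed how to compute a *syntactically* minimal set of at most $k$ regular patterns in polynomial time. Such a set defines a minl if the class has *compactness*, that is, if a pattern language contained in a union of $k$ pattern languages is always contained in one of them. Their Theorem 6.3 gives polynomial time inference for $m$-variable regular patterns when the alphabet size $\sigma$ exceeds $2km$.

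Later work sharpened the condition for compactness. Sato, Mukouchi and Zheng [SMZ98] showed that, for $k\ge3$ and unrestricted regular patterns, compactness holds exactly when $\sigma\ge2k-1$. To our knowledge this is the best published bound for polynomial time inference. Since it is exact for compactness, a smaller alphabet needs another method.

| Regular patterns | Alphabet | Result | Source |
|---|---|---|---|
| at most $m$ variables | $\sigma>2km$ | P | [ASO94] |
| at most $m$ variables | any | P | Proposition 6.3 |
| unrestricted, $k\ge3$ | $\sigma\ge2k-1$ | P | [SMZ98] |
| unrestricted, $k\ge4$ | $\sigma\ge2k-2$ | P | **Theorem 6.1** |
| unrestricted | $14\le\sigma\le2k-8$ | H | **Theorem 6.2** |

Figure 1: Unions of at most $k$ regular pattern languages. P means polynomial time inferable from positive data. H means not so inferable unless P = NP.

In this paper we show that efficient inference extends past compactness, but by at most six letters. Our algorithm differs from that of [ASO94] in that it may generalize some patterns while it refines others. Its correctness comes from a description of how compactness can fail over $2k-2$ letters. For the lower bound, we build a union whose language is easy to describe, but whose representations by $k$ patterns all reveal a colouring of a given hypergraph.

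Several ingredients come from earlier work. One-step refinements are used in [ASO94]. The one-letter case of Lemma 3.1 and the recursion $W_{i+1}=W_ib_ia_iW_i$ come from the study of compactness in [SMZ98]. Lemma 3.3 is related to the compactness theorem for erasing patterns [US02], and compactness for patterns without adjacent variables was studied in [TUS+]. Reading a colouring off a cover by a few terms is an idea of Pitt and Valiant [PV88]. Hardness of consistent and conservative learning of single, nonregular patterns was studied in [SYZ11].

## 2 Preliminaries

The alphabet $\Sigma$, its size $\sigma$ and the number $k$ are fixed. We write $\sharp A$ for the cardinality of a set $A$, and $|S|$ for the total length of a finite set $S$ of strings.

### 2.1 Regular pattern languages

The names of variables in a regular pattern do not matter, so we write each variable as $\star$. A *pattern* is a nonempty word over $\Sigma\cup\{\star\}$. A *letter* is a member of $\Sigma$, and a *string* is a word without $\star$.

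We write $q\preceq p$ if $q$ is obtained from $p$ by replacing each $\star$ with a nonempty word over $\Sigma\cup\{\star\}$. The language $L(p)$ consists of the strings $t\preceq p$. For a set $P$ of patterns, $L(P)$ is the union of their languages, and $q\preceq P$ means that $q\preceq p$ for some $p\in P$. The class of languages $L(P)$ with $\sharp P\le k$ is denoted by $\mathcal{PL}^k_{\rm reg}$.

A *gap* is a maximal run of $\star$'s. With two end markers, any pattern $r$ can be written as
$$\vdash r\dashv\;=\;B_0\star^{g_1}B_1\cdots\star^{g_m}B_m\qquad(g_i\ge1),$$
where the *blocks* $B_i$ are nonempty and contain no $\star$. An *embedding* of $r$ in $z$ chooses occurrences of $B_0,\dots,B_m$ in $\vdash z\dashv$, in order, with at least $g_i$ symbols between $B_{i-1}$ and $B_i$. An embedding exists iff $z\preceq r$. This can be tested in polynomial time by placing each block as early as possible.

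### 2.2 Inductive inference from positive data

We use the model of [ASO94]. A machine reads an enumeration of a language in the class. After each example it outputs a description from the class, here a set of at most $k$ patterns. The class is *polynomial time inferable from positive data* if some machine has the following properties.

- It converges to a correct hypothesis.
- It is *consistent*: each hypothesis covers all examples read.
- It is *conservative*: it changes a hypothesis only on an example not covered by it.
- Each update takes time polynomial in the total length of the examples read.

A *$k$-covering* of a nonempty finite set $S$ is a set $P$ with $\sharp P\le k$ and $S\subseteq L(P)$. It is a *$k$-minl* of $S$ if no $k$-covering $Q$ of $S$ has $L(Q)\subsetneq L(P)$.

The class $\mathcal{PL}^k_{\rm reg}$, and hence each subclass, has *finite elasticity* [Wri89, MSW91]. This means that there are no infinite sequences of strings $t_0,t_1,\dots$ and members $L_1,L_2,\dots$ with $t_0,\dots,t_{i-1}\in L_i$ and $t_i\notin L_i$ for all $i\ge1$.

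**Theorem 2.1** ([ASO94, Theorem 2.1]) *A class with finite elasticity is polynomial time inferable from positive data if membership and minl are computable in polynomial time.*

**Lemma 2.2** *Each nonempty $L\in\mathcal{PL}^k_{\rm reg}$ has a finite subset $F$ such that every $k$-covering of $F$ covers $L$.*

**Proof.** Suppose not. Take $t_0\in L$, and successively choose $L_i\supseteq\{t_0,\dots,t_{i-1}\}$ and $t_i\in L\setminus L_i$. This contradicts finite elasticity. □

### 2.3 Tokens and refinements

The *tokens* of a pattern $p$ are its single letters and its gaps. Let $\lambda(p)$ be their number. Let $\mathrm{size}(p)$ be $2|p|$ minus the number of $\star$'s in $p$. We put
$$\mathrm{rank}(p)=(\lambda(p),\mathrm{size}(p))$$
and order ranks lexicographically.

**Lemma 2.3** *Let $q\preceq p$.*

*(a) We have $\lambda(q)\ge\lambda(p)$. If equality holds, the $i$-th token of $q$ is $\preceq$ the $i$-th token of $p$ for every $i$.*

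*(b) If $q\ne p$, then replacing some $\star$ of $p$ by a letter or by $\star\star$ gives a pattern $f$ with $q\preceq f$ and $\mathrm{rank}(f)>\mathrm{rank}(p)$.*

*(c) If $p$ has no factor $\star\star$ and $\lambda(q)>\lambda(p)$, then replacing some $\star$ of $p$ by a word of length at most three gives a pattern $f$ with $q\preceq f$ and $\lambda(f)>\lambda(p)$.*

**Proof.** The gaps of $p$ are separated by letters. Hence $\lambda(q)$ is the sum of $\lambda$ over the images of the tokens of $p$, which gives (a).

In (b), some $\star$ has an image that is a letter or has length at least two. The corresponding replacement increases size and does not decrease $\lambda$.

In (c), some $\star$ has an image of length at least two that contains a letter $c$. Replace it by a suitable one of $c\star$, $\star c$ and $\star c\star$. □

A pattern is *thin* if it has no factor $\star\star$ and each of its letters is adjacent to a $\star$. Given $p$, first shorten every gap to length one. Then repeatedly replace by $\star$ the leftmost letter that is not adjacent to a $\star$. The result $p^\circ$ is thin, and
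$$p\preceq p^\circ,\qquad\lambda(p^\circ)=\lambda(p).$$
For example, $p=ab\star\star\,abba$ gives $p^\circ=\star b\star a\star b\star$.

## 3 Blocked gaps

Suppose that $L(q)\subseteq L(P)$ but $q\not\preceq P$. Any attempt to fill the gaps of $q$ with strings while staying outside $P$ must then fail. In this section we determine how it fails.

Throughout, $u$ and $v$ are possibly empty words over $\Sigma\cup\{\star\}$. A pattern $r$ *absorbs* a letter $c$ at the displayed $\star$ of $u\star v$ if $u\star v\not\preceq r$ and $ucv\preceq r$.

**Lemma 3.1** *Let $j\in\{1,2\}$ and $u\star^jv\not\preceq r$. Consider all embeddings of $r$ in words $uyv$ with $y\in\Sigma^j$, and call the positions of $y$ the window. In all these embeddings the same block $B$ of $r$ meets the window. Let $\Gamma_r$ be the set of letters that $B$ places on the window in these embeddings.*

*(a) If $j=1$, then $\sharp\Gamma_r\le2$. Thus $r$ absorbs at most two letters.*

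*(b) Let $j=2$. There is at most one "row letter" $c$ with $uc\star v\preceq r$, and at most one "column letter" $c$ with $u\star cv\preceq r$. We have $\sharp\Gamma_r\le4$, and $\sharp\Gamma_r\le2$ if both letters exist.*

**Proof.** Each embedding has a block meeting the window, since $u\star^jv\not\preceq r$. It has only one, since $j\le2$.

Suppose that this block is $B_i$ in an embedding $E$ and $B_{i'}$ in an embedding $E'$, where $i<i'$. Use $E'$ for $B_0,\dots,B_i$ and $E$ for the other blocks. The block $B_i$ ends earlier in $E'$ than in $E$, so the distance conditions hold. We obtain an embedding that avoids the window, a contradiction.

So there is a single block $B$. A row letter must be its last letter, and a column letter its first.

In each embedding, the window meets an interval of positions of $B$. Let $I_1$ and $I_2$ be these intervals for the embeddings in which the window is furthest left and furthest right relative to $B$. Let $f$ and $l$ be the factors of $B$ on $I_1$ and $I_2$. We claim that every letter of $\Gamma_r$ occurs in $f$ or $l$.

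This is clear if no position lies strictly between $I_1$ and $I_2$. Otherwise let $M$ be the factor between them. By the two extreme embeddings, $fM$ is a suffix of $u$ and $Ml$ is a prefix of $v$. Any of the embeddings gives a factorization
$$fMl=Xy'Y,$$
where $y'$ lies on the window, $X$ is a suffix of $u$, and $Y$ is a prefix of $v$. Since $|X|\le|fM|$ and $|Y|\le|Ml|$, the word $X$ is a suffix of $fM$ and $Y$ is a prefix of $Ml$.

Also $|X|+|Y|\ge|M|$, because $|y'|\le2\le|f|+|l|$. Hence each letter occurs in $XY$ at least as often as in $M$. Counting letters in the displayed equation shows that a letter absent from $fl$ is absent from $y'$. This proves the claim.

Finally, $|f|,|l|\le j$. A row letter gives $|l|=1$, and a column letter gives $|f|=1$. □

**Lemma 3.2** *Let $j\ge1$, $u\star^jv\not\preceq r$ and $u\star^{j+1}v\preceq r$. Then $r$ has a gap of length at least $j+1$, and $uyv\not\preceq r$ for all $y\in\Sigma^j$.*

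**Proof.** Let $E$ embed $r$ in $u\star^{j+1}v$. The displayed $\star$'s lie between two blocks $B_i$ and $B_{i+1}$. Exactly $g_{i+1}$ symbols separate these blocks, since otherwise one $\star$ could be deleted. Hence $g_{i+1}\ge j+1$.

Suppose $E'$ embeds $r$ in $uyv$. Some block meets $y$, and by symmetry we may assume that its index is at most $i$. Then in $E'$ the block $B_i$ ends at or after the first position of $y$, so $B_{i+1}$ begins after $y$. Using $E$ up to $B_i$ and $E'$ afterwards, we embed $r$ in $u\star^jv$. This is a contradiction. □

For the rest of this section and in Section 4, assume that
$$k\ge4,\qquad\sigma\ge2k-2,\qquad\sharp P\le k.$$

**Lemma 3.3** *If $j\ge2$ and $u\star^jv\not\preceq P$, then $uyv\not\preceq P$ for some string $y$ with $|y|\ge j$.*

**Proof.** *Case 1: $u\star^{j'}v\preceq P$ for some $j'>j$.*

After increasing $j$, we may assume that $u\star^jv\not\preceq P$ and $u\star^{j+1}v\preceq r_0$ for some $r_0\in P$. By Lemma 3.2, it suffices to find $y\in\Sigma^j$ with $uyv\not\preceq P'$, where $P'=P\setminus\{r_0\}$.

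Fill the $\star$'s from the left until two remain. At each step each member of $P'$ excludes only its row letter, so a letter is available. Thus we may assume $j=2$.

Suppose that $ucc'v\preceq P'$ for all letters $c,c'$. Let $\alpha$ members of $P'$ have a row letter, and let $\beta$ members have a column letter.

Let $c$ be a row letter of no member. All letters are absorbed at the displayed $\star$ of $uc\star v$. Since $\sigma\ge2(k-1)$, every $r\in P'$ absorbs two letters there. One of these is not the column letter of $r$, so the corresponding embedding places its block on $c$ as well. Hence $c\in\Gamma_r$. Together with the symmetric argument, this gives
$$\sharp\Gamma_r\ge\sigma-\min(\alpha,\beta)\qquad(r\in P').$$

The right side is at least $k-1\ge3$. By Lemma 3.1(b), no member has both a row and a column letter, so $\alpha+\beta\le k-1$. But then $\sharp\Gamma_r\ge\frac32(k-1)>4$, contrary to the same lemma.

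*Case 2: $u\star^{j'}v\not\preceq P$ for all $j'\ge j$.*

For $r\in P$, place its blocks in $\vdash u$ as early as the distance conditions allow. Let $B(r)$ be the first block that cannot be placed.

In any embedding of $r$ in a word $uyv$, the block $B(r)$ meets $y$. Indeed, it cannot lie in $\vdash u$. If it lay in $v\dashv$, we could place the preceding blocks in $\vdash u$ and obtain $u\star^{j'}v\preceq r$ for large $j'$.

Let $C$ be the set of letters that end no $B(r)$, and $D$ the set of letters that begin no $B(r)$. Their sizes $s$ and $s'$ are at least $\sigma-k\ge2$. Suppose that every pair in $C\times D$ is the pair of first and last symbols of some $B(r)$. These $ss'$ blocks have only $s'$ last letters, so
$$\sigma-s\le s'+(k-ss').$$
This gives $\sigma-k\le1-(s-1)(s'-1)\le0$, which is false.

Choose $(c,d)\in C\times D$ that is not such a pair. Put $y=c^Md^M$, with $M$ at least $j$ and at least every $|B(r)|$. An occurrence of $B(r)$ meeting $y$ can neither end in $c^M$ nor begin in $d^M$. It would therefore begin with $c$ and end with $d$, which is excluded. Hence $uyv\not\preceq P$. □

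Let the displayed $\star$ of $u\star v$ be a gap of length one. We call it *blocked by $P$* if
$$u\star v\not\preceq P,\qquad u\star\star\,v\preceq P,\qquad ucv\preceq P\ \text{ for all }c\in\Sigma.$$
By Lemma 3.3, any gap of a pattern $z\not\preceq P$ that is not blocked can be *filled*. That is, it can be replaced by a string so that the result $z'$ satisfies $z'\preceq z$ and $z'\not\preceq P$.

**Lemma 3.4** *Let the displayed gap of $u\star v$ be blocked by $P$.*

*(a) We have $\sharp P=k$. One member of $P$ generalizes $u\star\star\,v$. The other $k-1$ members absorb two letters each, and these pairs are disjoint.*

*(b) Every thin $r\in P$ absorbs two letters. They can be named $a,b$ so that*
$$u=u_0a,\quad v=bv_0,\quad r=r'abr'',\quad u_0\preceq r',\quad v_0\preceq r'',$$
*where $r'$ ends with $\star$ and $r''$ begins with $\star$.*

*(c) At most one member of $P$ is thin.*

**Proof.** A member that generalizes $u\star\star\,v$ absorbs no letter, by Lemma 3.2. At most $k-1$ other members must absorb all $\sigma\ge2k-2$ letters. Thus (a) follows from Lemma 3.1(a).

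A thin $r$ does not generalize $u\star\star\,v$, again by Lemma 3.2. So it absorbs two letters, both through the same block. By thinness, that block has the form $ab$ with a $\star$ on each side. The embedding that puts $b$ on the window gives $u=u_0a$ and $u_0\preceq r'$. The one that puts $a$ there gives $v=bv_0$ and $v_0\preceq r''$. This proves (b).

By (b), two thin members would absorb the same pair, contrary to (a). □

**Lemma 3.5** *Let $L(q)\subseteq L(P)$ and $q\not\preceq P$. Then $q$ has a gap of length one, $\sharp P=k$, and at most one member of $P$ is thin. Moreover, $\lambda(r)<\lambda(q)$ for at least $k-1$ members $r$ of $P$.*

**Proof.** Starting from $q$, replace gaps of length one by a letter or by $\star\star$, as long as the result remains $\not\preceq P$. This process ends with a pattern $z$ such that $\lambda(z)=\lambda(q)$ and all gaps of length one in $z$ are blocked.

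If $z$ had no gap of length one, Lemma 3.3 would let us fill all its gaps, giving a string in $L(q)\setminus L(P)$. So $z=u\star v$ has a blocked gap, and Lemma 3.4 gives the first assertions.

Let $r$ absorb $a\ne b$ at this gap. Then $\lambda(r)\le\lambda(uav)=\lambda(q)$. If equality held, Lemma 2.3(a) would align $r$ token by token with both $uav$ and $ubv$. The token above both $a$ and $b$ would be $\star$, giving $z\preceq r$. Hence the inequality is strict. □

When only one member is thin, containment need not be syntactic. The next lemma shows that the thin member can then be given one more token.

**Lemma 3.6** *Let $\sharp R\le k-1$, let $r$ be thin, and put $P=R\cup\{r\}$. Suppose $L(q)\subseteq L(P)$ and $q\not\preceq P$. Then $r=r'abr''$ for some letters $a,b$ such that*
$$L(q)\setminus L(R)\subseteq L(r'a\star br'').$$

**Proof.** Call a gap of length one in $q=u\star v$ *bad* if it is blocked in $u\star v'$ for some string $v'\preceq v$. Here $v'$ is empty if $v$ is. A bad gap exists, since otherwise we could fill all gaps of $q$ from right to left.

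Take the leftmost bad gap, with its $u$, $v$ and $v'$. Lemma 3.4(b) gives $a\ne b$ and
$$u=u_0a,\quad v'=bv_0,\quad r=r'abr'',\quad u_0\preceq r',\quad v_0\preceq r''.$$
The word $v$ begins with a letter, which must be $b$.

Let $t\in L(q)\setminus L(R)$. There is a string $bt_0\preceq v$ such that $t\preceq z=u\star bt_0$. Clearly $z\not\preceq R$.

*Claim 1.* $uabt_0\preceq r$.

(Proof of Claim 1) This is clear if $z\preceq r$. Otherwise $z\not\preceq P$. If the displayed gap of $z$ were not blocked, we could fill it. We could then fill the gaps of $u$ from right to left, since none of them is bad. This would give a string in $L(q)\setminus L(P)$. So the gap is blocked, and $r$ absorbs $a$ there by Lemma 3.4(b).

*Claim 2.* $t_0\preceq r''$.

(Proof of Claim 2) Embed $r=r'abr''$ in $uabt_0=u_0aabt_0$, and consider the displayed block $ab$ of $r$.

Suppose it lies within $u$. Since $r''$ begins with $\star$ and $v_0\preceq r''$, we then have $u\star bv_0\preceq r$, contrary to the choice of $v'$. The block also cannot begin at the last letter of $u$, since $a\ne b$.

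It therefore begins after $u$, and $r''$ matches a suffix of $t_0$. As $r''$ begins with $\star$, it matches $t_0$ itself.

Consequently $t\preceq u_0a\star bt_0\preceq r'a\star br''$. □

## 4 Polynomial time minimal union algorithm

Let $\ell$ be the greatest length of a string in $S$. For a set $P$ of patterns, define $\mathcal N(P)$ as follows. Take $p$ or $p^\circ$ for some $p\in P$, and replace at most one symbol by a nonempty word of length at most three. Keep all results of length at most $\ell$.

The *profile* of $P$ is the list of the ranks of its members in nondecreasing order, padded with $\infty$ to length $k$. Profiles are compared lexicographically.

```
Algorithm MINL(k, S);
input:  a nonempty finite set S of nonempty strings;
output: a k-minl of S;
method:
  begin
1   P := {⋆};
2   while some k-covering P' ⊆ N(P) of S has a greater profile than P do
3     P := P';
4   output P;
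  end
```

**Theorem 4.1** *If $k\ge4$ and $\sigma\ge2k-2$, then MINL computes a $k$-minl of $S$ in time polynomial in $|S|$.*

**Proof.** There are at most $2\ell^2$ ranks, and hence at most $(2\ell^2+1)^k$ profiles. The set $\mathcal N(P)$ has $O(\ell)$ members, so each iteration examines $O(\ell^k)$ sets. Thus the running time is polynomial.

Let $P$ be the output, and suppose that a $k$-covering $Q$ of $S$ has $L(Q)\subsetneq L(P)$. Put
$$R=P\cap Q,\qquad T=S\setminus L(R).$$
The set $P\setminus R$ is nonempty. Let $p$ be a member of it with least rank.

*Claim.* For each $q\in Q\setminus R$ with $L(q)\cap T\neq\emptyset$, there is $f(q)\in\mathcal N(P)$ such that
$$L(q)\cap T\subseteq L(f(q)),\qquad \mathrm{rank}(f(q))>\mathrm{rank}(p).$$

The claim proves the theorem. Indeed, $R$ and the patterns $f(q)$ form a $k$-covering $P'\subseteq\mathcal N(P)$ of $S$. It has the same members of rank below $\mathrm{rank}(p)$ as $P$, and fewer members of rank equal to $\mathrm{rank}(p)$. Its profile is therefore greater, and the algorithm would not have stopped.

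(Proof of Claim) Each $f(q)$ constructed below covers a string of $S$, so its length is at most $\ell$.

*Case 1: $q\preceq p_1$ for some $p_1\in P$.*

Since $q$ covers a string of $T$, we have $p_1\notin R$. Hence $q\ne p_1$ and $\mathrm{rank}(p_1)\ge\mathrm{rank}(p)$. Apply Lemma 2.3(b).

*Case 2: $q\not\preceq P$, and $P\setminus R$ has a member $p_1\ne p$.*

We have $\lambda(p)\le\lambda(p_1)$. By Lemma 3.5, one of these two values is below $\lambda(q)$, so $\lambda(p)<\lambda(q)$.

Replace $p,p_1$ in $P$ by $p^\circ,p_1^\circ$. The resulting set still covers $L(q)$, and it has either two thin members or fewer than $k$ members. By Lemma 3.5, one of its members $r$ generalizes $q$. Necessarily $r\in\{p^\circ,p_1^\circ\}$.

If $\lambda(r)>\lambda(p)$, take $f(q)=r$. Otherwise $\lambda(r)=\lambda(p)<\lambda(q)$, and Lemma 2.3(c) applies.

*Case 3: $q\not\preceq P$, and $P\setminus R=\{p\}$.*

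By Lemma 3.5, $\sharp R=k-1$. Hence $Q=R\cup\{q\}$ and $T\subseteq L(q)$.

If $q\not\preceq p^\circ$, apply Lemma 3.6 with $r=p^\circ$. It gives a pattern in $\mathcal N(P)$ that covers $T$ and has $\lambda(p)+1$ tokens. If $q\preceq p^\circ$ and $\lambda(q)>\lambda(p)$, apply Lemma 2.3(c).

It remains to treat $\lambda(q)=\lambda(p)$. For $t\in T$, fix a way of obtaining $t$ from $q$. If a gap receives the string $y$, replace that gap by $y$ when $|y|=1$, and by $\star^{|y|}$ otherwise. This gives a pattern $z_t$ with
$$t\preceq z_t\preceq q,\qquad\lambda(z_t)=\lambda(q).$$
It has no gap of length one, so $z_t\preceq P$ by Lemma 3.5. Since $t\notin L(R)$, we get $z_t\preceq p$.

By Lemma 2.3(a), the $i$-th tokens of $p$ and $q$ both generalize the $i$-th token of $z_t$. The tokens above a given token form a chain, so these two tokens are comparable. Let $m$ be the pattern formed by taking the more specific one for each $i$. Then $m\preceq p$, $m\preceq q$, and $z_t\preceq m$ for all $t\in T$.

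If $m=p$, then $p\preceq q$ and $L(P)\subseteq L(Q)$, a contradiction. So Lemma 2.3(b) applies to $m\preceq p$ and gives $f(q)$. □

## 5 Unions that encode colourings

In this section assume that $14\le\sigma\le2k-8$. Put $k_0=\lceil\sigma/2\rceil+4$. Then
$$k_0\le k,\qquad k_0<\sigma-2.$$
A colouring of a hypergraph is *proper* if no edge is monochromatic.

**Theorem 5.1** ([DRS05]) *For every constant $c\ge2$, it is NP-hard to find a proper $c$-colouring of a given 2-colourable 3-uniform hypergraph.*

Let $H$ be such a hypergraph, with vertices $1,\dots,n$ and at least one edge. We encode its edges first by sums of weights and then by strings.

### 5.1 Weights

Put $\gamma=3n^2+1$, $s(v)=v+\gamma v^2+\gamma^2v^3$ and $U=3s(n)$. There are three kinds of *items*.

- A vertex $v$ has weight $w(v)=U+s(v)$.
- A pair $\{u,v\}$ of distinct vertices has weight $w(u)+w(v)$.
- An edge $e$ has weight $\theta-\sum_{v\in e}w(v)$.

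Here $\theta$ is one more than twice the total weight of the vertex and pair items. All weights are at least two and are polynomially bounded in $n$.

**Lemma 5.2** *The sets of items of total weight $\theta$ are exactly the sets*
$$Z_e=\{e,u,v,x\}\quad\text{and}\quad Z_{e,u}=\{e,u,\{v,x\}\},$$
*where $e=\{u,v,x\}$ is an edge and $u$ is any vertex of $e$.*

**Proof.** These sets have weight $\theta$. Conversely, each edge item weighs more than $\theta/2$, and all other items together weigh less than $\theta/2$. So a set of weight $\theta$ contains exactly one edge item $e$.

Its other items give a multiset of vertices with total weight $\sum_{v\in e}w(v)$. This number lies in $(3U,4U]$, so the multiset has three elements. By the choice of $\gamma$, its first three power sums equal those of $e$. By Newton's identities, it equals $e$. □

### 5.2 Texts

Let $h=\lfloor\sigma/2\rfloor-1$. Name the letters $0,1,a_1,b_1,\dots,a_h,b_h$, with one further letter $d$ if $\sigma$ is odd. Define
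$$W_1=11011,\qquad W_{i+1}=W_ib_ia_iW_i,\qquad W=W_{h+1}.$$
For each $i\le h$, the word $W$ begins with $W_ib_i$ and ends with $a_iW_i$.

A *cell* with *content* $z$ is the word $WzW$. A *spacer* of length $g$ is $a_1^{g-1}b_1$.

An item of weight $w$ is represented by a *group* of $w+1$ cells, separated by $w$ spacers. The first and last of these spacers have length 3, and the others have length 5. A *text* lists the groups of all items in a fixed order, with spacers of length 8 before, between and after them. The content of each cell is a letter.

All texts have the same length $N$, which is polynomial in $n$. Put $\delta=2|W|+6$. The contents of consecutive cells are at distance $\delta-2$, $\delta$ or $\delta+3$, according to the spacer between them.

For a set $Z$ of items, let $t(Z)$ be the text with content 1 throughout the groups of $Z$ and content 0 elsewhere.

Let $R_0$ consist of the patterns $\star a_iW_ib_i\star$ for $i\le h$, together with $\star d\star$ if $\sigma$ is odd. Let $\Omega$ be the total weight of all items, and put
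$$C_1=111,\quad C_0=0110,\quad\theta_1=\theta,\quad\theta_0=\Omega-\theta,$$
$$r_z=\star\,(C_z\star^{\delta-|C_z|})^{\theta_z}\,C_z\,\star\qquad(z=0,1).$$
The set $R=R_0\cup\{r_0,r_1,\star^{N+1}\}$ has $k_0-2$ members.

**Lemma 5.3** *A text lies outside $L(R)$ iff it is $t(Z)$ for a set $Z$ of weight $\theta$.*

**Proof.** A content $a_i$ or $b_i$ completes the factor $a_iW_ib_i$, and a content $d$ is covered by $\star d\star$. So we may assume that all contents are 0 or 1.

Such a text is outside $L(R_0)$. An $a_1$ in a spacer is not followed by $W_1$. Any other $a_i$ lies in the middle of a copy of $W_{i+1}$. That copy is followed by some $b_{i'}$ with $i'>i$, by a content, or by $a_1$, and never by $b_i$.

The maximal factors of the text over $\{0,1\}$ are copies of $W_1$ and words $W_1zW_1$. Thus $C_0$ and $C_1$ occur only at cells. A content 1 at position $x$ gives occurrences of $C_1$ starting at $x-2$, $x-1$ and $x$. A content 0 gives occurrences of $C_0$ starting at $x-3$ and $x$. There are no others.

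Let $A_z$ be the greatest number of occurrences of $C_z$ whose starts are pairwise at least $\delta$ apart. The text belongs to $L(r_z)$ iff $A_z>\theta_z$.

Each cell contributes at most one to $A_z$. Occurrences from different cells can conflict only if the cells are adjacent in one group. We may therefore count each maximal run of content $z$ within a group separately.

A run that is not the whole group contains at most one spacer of length 3. Choose the earliest occurrences before that spacer and the latest ones after it. If there is no such spacer, choose the latest ones throughout. Every cell of the run then contributes.

Now let the run be a whole group of $w+1$ cells. The starts of its occurrences differ by at most $(w\delta-4)+3<w\delta$, so it contributes at most $w$. Omitting the first cell shows that it contributes exactly $w$.

Thus a group of weight $w$ contributes $w$ to $A_0+A_1$ if its contents are all equal, and $w+1$ otherwise. Since $\theta_0+\theta_1=\Omega$, the inequalities $A_0\le\theta_0$ and $A_1\le\theta_1$ both hold iff every group has equal contents and the groups of 1's have total weight $\theta$. □

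### 5.3 The language and its sample

Let $j=k-k_0$, and write $[y]=0^jy0^j$. We apply this notation to sets elementwise. Let $T$ be the set of all texts $t(Z_{e,u})$, and define
$$L_H=\{0^i\mid1\le i\le j\}\ \cup\ L([R])\ \cup\ [T].$$

**Lemma 5.4** $L_H\in\mathcal{PL}^k_{\rm reg}$.

**Proof.** Let $V_1,V_2$ be the classes of a proper 2-colouring. Form a pattern $q_i$ like a text, with content 0 in the groups of vertices outside $V_i$ and content $\star$ in all other cells.

Each string in $L(q_i)$ is either a text or longer than $N$. No edge lies within $V_i$. Hence Lemmas 5.2 and 5.3 give
$$L(q_i)\setminus L(R)=\{t(Z_{e,u})\mid e\text{ an edge},\ u\in e\cap V_i\}.$$
So $L_H$ is defined by $[R]$, $[q_1]$, $[q_2]$ and the $j$ strings $0^i$. These are at most $k$ patterns. □

**Lemma 5.5** *From $H$ one can compute in polynomial time a set $S_H\subseteq L_H$ such that every $k$-covering of $S_H$ covers $L_H$.*

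**Proof.** Let $S_H$ consist of the following strings.

- The strings $0^i$ with $1\le i\le j$, and the strings of $[T]$.
- A finite subset of $L([R_0])$ as in Lemma 2.2. It depends only on $\Sigma$ and $k$.
- For each $r\in R\setminus R_0$ and each letter $c\notin\{0,1\}$, the string obtained from $[r]$ by replacing every $\star$ with $c$.

Let $Q$ be a $k$-covering of $S_H$. We only need to show that $Q$ covers $L([r])$ for $r\in R\setminus R_0$.

Suppose a member of $Q$ that contains a $\star$ covers some $0^i$ with $i\le j$. It is a word over $\{0,\star\}$ of length at most $j$. So it covers every string $[y]$, and we are done.

Otherwise $Q$ contains the $j$ strings $0^i$ themselves, and at most $k_0$ other patterns. Since $k_0<\sigma-2$, some $q\in Q$ covers the sample strings of $[r]$ for two different letters $c,c'$. The letters of $q$ occur in both strings, so they belong to $\{0,1\}$. An embedding of $q$ in either string thus avoids all substituted positions. Hence $[r]\preceq q$. □

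**Lemma 5.6** *From any $Q$ with $\sharp Q\le k$ and $L(Q)=L_H$, one can compute a proper $2^k$-colouring of $H$ in polynomial time.*

**Proof.** *Claim.* If $q\in Q$ covers $y\in[T]$, then $|q|=|y|$.

(Proof of Claim) Otherwise some $\star$ of $q$ covers two adjacent positions of $y$. Replacing these by any one letter gives a string $y'\in L(q)$.

In $y$, the factor $a_hW_h$ occurs only at the end of a copy of $W$, and $W_hb_h$ only at the beginning of one. No two copies of $W$ are separated by exactly two letters. So the two positions are not both preceded by $a_hW_h$ and followed by $W_hb_h$. We can therefore choose the new letter from $\{a_h,b_h\}$ so that it lies in no occurrence of $a_hW_hb_h$ in $y'$.

No other block of $[R]$ contains $a_h$ or $b_h$. An embedding of a member of $[R]$ in $y'$ would therefore avoid the new letter and give an embedding in $y$. Lemma 5.3 excludes this. By its length, $y'$ is in neither of the other two parts of $L_H$. Thus $y'\in L(q)\setminus L_H$, a contradiction.

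Colour each vertex $u$ by the set of those $q\in Q$ that cover $[t(Z_{e,u})]$ for some edge $e\ni u$. This uses at most $2^k$ colours.

Suppose $e=\{u,v,x\}$ is monochromatic. Some $q\in Q$ covers $[t(Z_{e,u})]$. It then also covers $[t(Z_{e',v})]$ and $[t(Z_{e'',x})]$ for some edges $e',e''$.

Every item of $Z_e$ lies in one of these three sets of items. No item outside $Z_e$ lies in all three: the only candidate is the pair $\{v,x\}$, which is not in $Z_{e',v}$. So at each position, $[t(Z_e)]$ agrees with at least one of the three strings.

By the claim, $q$ matches those strings position by position. Hence it covers $[t(Z_e)]$. But this string is outside $L_H$ by Lemmas 5.2 and 5.3, a contradiction. □

## 6 Applications to inductive inference

Theorems 2.1 and 4.1 give our main result.

**Theorem 6.1** *If $k\ge4$ and $\sharp\Sigma\ge2k-2$, then $\mathcal{PL}^k_{\rm reg}$ is polynomial time inferable from positive data.*

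The next theorem shows that little further improvement is possible.

**Theorem 6.2** *Let $14\le\sharp\Sigma\le2k-8$. Unless P = NP, no polynomial time algorithm computes a $k$-minl, and $\mathcal{PL}^k_{\rm reg}$ is not polynomial time inferable from positive data.*

**Proof.** Given a 2-colourable 3-uniform hypergraph $H$, compute $S_H$. By Lemmas 5.4 and 5.5, every $k$-minl $Q$ of $S_H$ satisfies $L(Q)=L_H$.

Suppose instead that we have a polynomial time inference machine. Feed it $S_H$, and let $Q$ be its last hypothesis. Consistency and Lemma 5.5 give $L(Q)\supseteq L_H$. If the input is continued to an enumeration of $L_H$, conservativeness forces the machine to keep $Q$ forever. Since $L_H$ belongs to the class, $L(Q)=L_H$.

In either case Lemma 5.6 yields a proper $2^k$-colouring in polynomial time. By Theorem 5.1, P = NP. □

Finally, for the bounded class of [ASO94, Theorem 6.3], an elementary enumeration removes the condition on the alphabet. Thus Theorem 6.2 needs unboundedly many variables.

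**Proposition 6.3** *For all fixed $k,m$ and every finite alphabet, unions of at most $k$ regular pattern languages with at most $m$ variables each are polynomial time inferable from positive data.*

**Proof.** A pattern with at most $m$ variables that covers a string of $S$ is determined by that string and at most $m$ intervals in it. So there are polynomially many such patterns, and polynomially many $k$-coverings made from them. Every $k$-covering in the class contains one of these coverings as a subset.

A regular pattern $p$ has a deterministic automaton with $O(|p|)$ states, built from string matching automata for its blocks and counters for its gaps. Containment between two $k$-coverings can thus be tested on a product of at most $2k$ automata. Choose a listed covering whose language is minimal, and apply Theorem 2.1. □

## 7 Discussions

Compactness is not necessary for polynomial time inference of unions of regular pattern languages, but it nearly marks the boundary. Let $\tau(k)$ be the least number such that $\mathcal{PL}^k_{\rm reg}$ is polynomial time inferable over every alphabet with at least $\tau(k)$ letters. For $k\ge11$, assuming P $\ne$ NP, we have shown that
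$$2k-7\le\tau(k)\le2k-2.$$
Syntactically minimal coverings remain computable in polynomial time throughout the range of Theorem 6.2 [ASO94, Theorem 6.1]. The two notions of minimality therefore differ in complexity there.

We have not determined $\tau(k)$ exactly. The five alphabet sizes from $2k-7$ to $2k-3$ are left undecided. Over $2k-3$ letters, a thin pattern can help to block a gap by absorbing a single letter, and the proof of Lemma 3.6 no longer gains a token. Theorem 6.1 does not treat $k\le3$. Theorem 6.2 does not treat alphabets with fewer than 14 letters, and it concerns consistent and conservative machines whose hypotheses are sets of at most $k$ patterns.

## References

[Ang80] D. Angluin. Finding patterns common to a set of strings. *Journal of Computer and System Sciences*, Vol. 21, pp. 46–62, 1980.

[ASO94] H. Arimura, T. Shinohara, and S. Otsuki. Finding minimal generalizations for unions of pattern languages and its application to inductive inference from positive data. In *Proc. STACS'94*, LNCS 775, pp. 649–660, 1994.

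[DRS05] I. Dinur, O. Regev, and C. Smyth. The hardness of 3-uniform hypergraph coloring. *Combinatorica*, Vol. 25, pp. 519–535, 2005.

[Gol67] E. M. Gold. Language identification in the limit. *Information and Control*, Vol. 10, pp. 447–474, 1967.

[MSW91] T. Motoki, T. Shinohara, and K. Wright. The correct definition of finite elasticity: corrigendum to Identification of unions. In *Proc. COLT'91*, p. 375, 1991.

[PV88] L. Pitt and L. G. Valiant. Computational limitations on learning from examples. *Journal of the ACM*, Vol. 35, pp. 965–984, 1988.

[Shi82] T. Shinohara. Polynomial time inference of pattern languages and its applications. In *Proc. 7th IBM Symposium on Mathematical Foundations of Computer Science*, pp. 191–209, 1982.

[SMZ98] M. Sato, Y. Mukouchi, and D. Zheng. Characteristic sets for unions of regular pattern languages and compactness. In *Proc. ALT'98*, LNAI 1501, pp. 220–233, 1998.

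[SYZ11] F. Stephan, R. Yoshinaka, and T. Zeugmann. On the parameterised complexity of learning patterns. In *Proc. ISCIS 2011*.

[TUS+] N. Taketa, T. Uchida, T. Shoudai, S. Matsumoto, Y. Suzuki, and T. Miyahara. Compactness of finite union of regular patterns and regular patterns without adjacent variables. (Cited from memory; no result of it is used here.)

[US02] J. Uemura and M. Sato. Compactness and learning of classes of unions of erasing regular pattern languages. In *Proc. ALT 2002*.

[Wri89] K. Wright. Identification of unions of languages drawn from an identifiable class. In *Proc. COLT'89*, pp. 328–333, 1989.
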